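\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bs}{\mathbf s}
\newcommand{\bv}{\mathbf v}
\newcommand{\bA}{\mathbf A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}

\title{Arbitrary Nonlinear Observations and Generative Priors\\ with Unknown Log-Concave Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

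\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider recovering a signal from observations distorted by an unknown nonlinearity, when the prior is an $L$-Lipschitz generative model with bounded $k$-dimensional inputs. Liu and Scarlett (2020) showed that roughly $O(\frac{k}{\epsilon^2}\log L)$ samples give error $\epsilon$ if the measurement vectors are Gaussian and the observations are sub-Gaussian. We obtain this sample complexity, with the same order of failure exponent and the same robustness to adversarial noise, for \emph{every} log-concave measurement distribution. The decoder does not know this distribution, and the constants do not depend on it. The nonlinearity need not be continuous or monotone, and the observations need only a finite moment of some order $p>2$. The same decoder handles phase retrieval and arbitrary outliers. We then show that the generalized Lasso is inconsistent in this setting, that the result is false for $p=2$, and that without log-concavity, no decoder has such a guarantee even for isotropic densities within a factor $1\pm\eta$ of the Gaussian density.
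\end{abstract}

\section{Introduction}

In nonlinear compressive sensing (CS), a unit vector $\bx^*\in\R^n$ is to be estimated from the single index model (SIM)
\begin{equation}\label{eq:sim}
y_i=f_i(\langle\ba_i,\bx^*\rangle),\qquad i=1,\dots,m,
\end{equation}
where the $\ba_i$ are the rows of a known matrix $\bA$, and the $f_i$ are independent copies of an unknown and possibly random function $f$. The standard decoder is the $\K$-Lasso \cite{PV}, which minimizes $\|\by-\bA\bx\|_2$ over a structured set $\K$. Following \cite{Bora}, we take $\K$ to be the range of an $L$-Lipschitz generative model on a $k$-dimensional ball of radius $r$.

For this prior, Liu and Scarlett \cite[Theorem~1]{LS} proved the following. Suppose that the $\ba_i$ are standard Gaussian, that $y_i$ has sub-Gaussian norm $\psi$, and that $\mu\bx^*\in\K$, where $\mu=\E[y_i\langle\ba_i,\bx^*\rangle]$. If $Lr=\Omega(\epsilon\psi n)$ and $m=\Omega(\frac{k}{\epsilon^2}\log\frac{Lr}{\epsilon\psi})$, then with probability $1-e^{-\Omega(\epsilon^2m)}$, the $\K$-Lasso estimates $\mu\bx^*$ to within $O(\psi\epsilon+\tau)$, where $\tau$ is the level of adversarial noise.

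This result asks for no regularity of $f$, but it rests on the Gaussian identity $\E[y_i\ba_i]=\mu\bx^*$. The identity already fails when the entries of $\bA$ are uniformly distributed, and the $\K$-Lasso can then converge to the wrong direction. We show that the guarantee itself survives: a different decoder attains it for all log-concave measurement distributions, still with no regularity of $f$.

\subsection{Related Work}

We group the most relevant works by the prior that they use. Appendix~\ref{app:table} gives a side-by-side comparison.

\textbf{CS with generative models:} Upper and lower bounds for linear observations appear in \cite{Bora,LSlower,KKP}, and heavy-tailed linear measurements are handled by medians of means in \cite{Jalal}. Chen \emph{et al.}~\cite{CSNL} made the guarantee of \cite{LS} uniform over signals for piecewise Lipschitz $f$ and Gaussian measurements; see \cite{ABC} for recent progress on uniform rates. Our guarantee, like the main theorem of \cite{LS}, is non-uniform. For non-Gaussian measurements, Qiu \emph{et al.}~\cite{Qiu} treat a dithered 1-bit quantizer. The closest result for unknown $f$ is that of Wei \emph{et al.}~\cite{Wei}. It requires $f$ to be differentiable, and the measurement density to be known and differentiable with a sub-Gaussian score function.

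\textbf{SIM without generative models:} For general non-Gaussian measurements, the bounds for Lasso-type and correlation-based estimators contain a bias that does not vanish as $m\to\infty$ \cite{ALPV,GW,GK}. The bias is absent under elliptical symmetry \cite{GMW}, and can be removed if the score function is known \cite{YBL}. Methods for unknown distributions instead restrict $f$. In fixed dimension, the rate $m^{-1/2}$ is known for smooth $f$ \cite{HJS,MZ,BGH}. For monotone Lipschitz $f$, the rate $m^{-1/3}$ is obtained for sparse signals in \cite{Dai}, and efficient agnostic learning under a class containing the isotropic log-concave distributions is studied in \cite{ZWDD}. We know of no earlier $m^{-1/2}$ guarantee for arbitrary $f$ that covers all unknown log-concave distributions, even in fixed dimension.

\textbf{Techniques that we borrow:} Our decoder tests the fit of a SIM using sums of residuals, in the spirit of \cite{SZ}. It removes $f$ by differencing neighboring samples, as in \cite{Yat}, and combines the tests by a min-max median-of-means rule \cite{LM,LL}. The principle that control of the measurement distribution can substitute for control of $f$ is known as double robustness \cite{MZ}. Our main technical contributions are Lemmas~\ref{lem:dev} and~\ref{lem:id}, which show that log-concavity alone gives the test the right bias, fluctuations and power, with no logarithmic loss.

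\subsection{Contributions}

\begin{itemize}
\item In Section~\ref{sec:main}, we extend the guarantee of \cite[Theorem~1]{LS} from Gaussian to unknown log-concave measurements, from sub-Gaussian observations to $p>2$ moments, and from $\mu\bx^*\in\K$ to $\lambda\bx^*\in\K$ for any $\lambda\ne0$. The direction of $\bx^*$ is recovered even if $\mu=0$.
\item In Section~\ref{sec:ext}, we cover an unknown mean and covariance, outliers, and sparse signals.
\item In Section~\ref{sec:lower}, we show that the change of decoder is necessary, that log-concavity cannot be replaced by sub-Gaussianity, and that the moment condition and the rate are sharp.
\end{itemize}

\subsection{Notation}

We write $B_2^k(r)$ for the Euclidean ball of radius $r$ in $\R^k$, $\mathcal S^{n-1}$ for the unit sphere, and $\be_j$ for the standard basis vectors. We assume $n\ge2$. The letters $c,C$ denote positive absolute constants, and $C_p$ denotes a constant depending only on $p$; all may change between occurrences. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, and are taken sufficiently large in assumptions of the form $m=\Omega(\cdot)$.

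\section{Problem Setup}

This section states the assumptions, defines the decoder, and gives examples.

\begin{definition}
A function $\pi\ge0$ is log-concave if $\log\pi$ is concave, with the value $-\infty$ allowed. A random vector is log-concave if it has a log-concave density. It is isotropic if it has mean zero and identity covariance.
\end{definition}

\subsection{Setup and Main Assumptions}\label{sec:setup}

\begin{itemize}
\item The pairs $(\ba_i,y_i)$ are i.i.d.\ copies of $(\ba,y)$, where $\ba$ is isotropic and log-concave.
\item We have $\E[y\mid\ba]=F(\langle\ba,\bx^*\rangle)$ for some $\bx^*\in\mathcal S^{n-1}$ and some measurable $F$. This includes \eqref{eq:sim} when $f_i$ is independent of $\ba_i$.
\item We have $\lambda\bx^*\in\K=G(B_2^k(r))$ for some $\lambda\ne0$, where $G:B_2^k(r)\to\R^n$ is $L$-Lipschitz.
\item For some $p>2$ and $\psi>0$, we have $(\E|y-\E y|^p)^{1/p}\le\psi$.
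\item The decoder receives $\bA$ and a vector $\tilde\by$ with $\frac1{\sqrt m}\|\tilde\by-\by\|_2\le\tau$, which may depend on all of the data.
\end{itemize}
We measure the strength of the signal by
\[
\mu:=\Cov(y,\langle\ba,\bx^*\rangle),\qquad \kappa:=\sup_{s\in\R}\big|\Cov(y,\one\{\langle\ba,\bx^*\rangle>s\})\big|.
\]
Observe that $\kappa>0$ unless $\E[y\mid\ba]$ is constant.

\subsection{The Decoder}\label{sec:decoder}

If $\bx$ is the true direction, then no other projection of $\ba$ helps to predict $y$ once $\langle\ba,\bx\rangle$ is known. The decoder tests this property for each candidate $\bx$.

Given $\epsilon$, let $b=2\lceil b_0\epsilon^{-2}\rceil$ for a large absolute constant $b_0$, and let $J$ be the largest odd integer not exceeding $m/b$. Form $J$ disjoint blocks of $b$ samples. Let $\mathcal M$ be a net of $B_2^k(r)$ of radius $3re^{-J/(100k)}$ with $|\mathcal M|\le e^{J/100}$. Under the assumption of Theorem~\ref{thm:main} this radius is at most $r$, so such a net exists \cite[Corollary~4.2.13]{Ver}. The set $\X$ of candidates consists of the nonzero points of $G(\mathcal M)$, scaled to unit length.

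Let $\Q$ be the family of intersections of at most four closed half-planes in $\R^2$, and let $\omega(q):=\log^7(e/q)$. Consider one block, indexed by $1,\dots,b$, and two non-parallel vectors $\bx,\bx'$. Sort the points $Z_i=(\langle\ba_i,\bx\rangle,\langle\ba_i,\bx'\rangle)$ by their first coordinate. Pair the first with the second, the third with the fourth, and so on, and write $i'$ for the partner of $i$. Define
\begin{equation}\label{eq:S}
\hat P(Q)=\frac1b\sum_{i=1}^b\one_Q(Z_i),\quad
\hat\nu(Q)=\frac1b\sum_{i=1}^b(y_i-y_{i'})\one_Q(Z_i),\quad
S(\bx,\bx')=\max_{Q\in\Q:\,\hat P(Q)>0}\omega(\hat P(Q))\,|\hat\nu(Q)|.
\end{equation}
For parallel vectors, set $S(\bx,\bx')=0$. Since $b$ is even and $\Q$ is affine invariant, $S$ is unchanged if either argument is multiplied by a nonzero scalar, or if a multiple of $\bx$ is added to $\bx'$.

Let $\bar S(\bx,\bx')$ be the median of \eqref{eq:S} over the blocks, computed with $\tilde\by$ in place of $\by$. Let $\bar\mu(\bx)$ be the median over the blocks of the least squares slope, with intercept, of $\tilde y_i$ on $\langle\ba_i,\bx\rangle$. The decoder returns
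\begin{equation}\label{eq:dec}
\hat\bs\in\arg\min_{\bx\in\X}\max_{\bx'\in\X}\bar S(\bx,\bx'),\qquad \hat\bx=\bar\mu(\hat\bs)\,\hat\bs.
\end{equation}

\begin{remark}
Apart from the data, the decoder uses only $G$ and $\epsilon$. It searches a net of exponential size, so our result concerns sample complexity, as does the analysis of the exact non-convex minimizer in \cite{LS}.
\end{remark}

\subsection{Examples of Measurement Models}

Log-concave vectors include those with independent Gaussian, uniform, Laplace or exponential entries, and those uniform on a convex body. Thus, we assume no symmetry, smoothness, or independence of the entries.

The variable $T=\langle\ba,\bx^*\rangle$ has exponential tails and a density bounded by one (Appendix~\ref{app:facts}). Hence, every measurable $f$ of polynomial growth is allowed. For the 1-bit model $f=\sign$, we have $\psi\le2$ and $\mu=\E|T|\ge\frac14$.

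Phase retrieval, $f(t)=t^2$, is excluded from \cite{LS}. Here $\psi\le C$ for $p=4$, and $\kappa\ge c$. Indeed, the density bound gives $\operatorname{Var}(T^2)\ge c$, whereas
\[
\operatorname{Var}(T^2)=\int2s\Cov(T^2,\one\{T>s\})\,ds\le\int2|s|\min\{\kappa,Ce^{-|s|/2}\}\,ds\le C\sqrt\kappa.
\]

\section{Main Result}\label{sec:main}

Our main theorem is as follows.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:setup}, let $\epsilon\in(0,\frac12]$ and suppose that
\begin{equation}\label{eq:m}
m=\Omega\Big(\frac{k}{\epsilon^2}\log\frac{Lr+|\lambda|}{\epsilon|\lambda|}\Big).
\end{equation}
Then with probability $1-e^{-\Omega(\epsilon^2m)}$, for every admissible $\tilde\by$, the output of \eqref{eq:dec} satisfies
\begin{align}
\|\hat\bx-\mu\bx^*\|_2&\le C_p\psi\epsilon+C\tau,\label{eq:main1}\\
\kappa\cdot\min\{\|\hat\bs-\bx^*\|_2,\|\hat\bs+\bx^*\|_2\}&\le C_p\psi\epsilon+C\tau.\label{eq:main2}
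\end{align}
\end{theorem}

To compare with \cite[Theorem~1]{LS}, take $\lambda=\mu$ and $p=4$, so that $\psi$ can be taken to be a constant times the sub-Gaussian norm. Suppose that $|\mu|\ge\epsilon\psi$, since otherwise the zero vector already has error at most $\epsilon\psi$. The logarithm in \eqref{eq:m} is then at most $\log(1+\frac{Lr}{\epsilon\psi})+\log\frac1\epsilon$. The second term is dominated by the first if $Lr\ge\psi$. It is also dominated under the assumption $Lr=\Omega(\epsilon\psi n)$ of \cite{LS}, provided that $m$ is at most polynomial in $n$. In both cases, Gaussianity is removed at no cost in the order of the sample size, the error, or the failure exponent. If an estimate in $\K$ is desired, projecting $\hat\bx$ onto $\K$ at most doubles the error.

The bound \eqref{eq:main2} has no counterpart in \cite{LS}. It recovers the direction for every non-constant $F$.

\subsection{Proof of Theorem \ref{thm:main}}

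We use three lemmas, which are proved in Appendix~\ref{app:proofs}. For non-parallel unit vectors $\bx,\bx'$, let $U=\langle\ba,\bx\rangle$, let $P$ be the law of $Z=(U,\langle\ba,\bx'\rangle)$, and define
\begin{equation}\label{eq:D}
\nu(Q)=\E\big[(y-\E[y\mid U])\one_Q(Z)\big],\qquad D(\bx,\bx')=\sup_{Q\in\Q:\,P(Q)>0}\omega(P(Q))\,|\nu(Q)|.
\end{equation}
By the model assumption, $D(\bx^*,\bx')=0$ for every $\bx'$. In what follows, $S$ always refers to one block of uncorrupted data. The first lemma says that $S$ estimates $D$ at the parametric rate, however irregular $F$ is.

\begin{lemma}\label{lem:dev}
For fixed non-parallel $\bx,\bx'\in\mathcal S^{n-1}$, with probability at least $0.95$,
\[
S(\bx,\bx')\le CD(\bx,\bx')+\frac{C_p\psi}{\sqrt b}\qquad\text{and}\qquad D(\bx,\bx')\le CS(\bx,\bx')+\frac{C_p\psi}{\sqrt b}.
\]
\end{lemma}

The second says that $D$ grows at least linearly in the angle to the true direction.

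\begin{lemma}\label{lem:id}
Let $\bx=\bx^*\cos\theta+\bv\sin\theta$, where $\bv$ is a unit vector orthogonal to $\bx^*$ and $\sin\theta>0$. With $\mu'=\Cov(y,\langle\ba,\bv\rangle)$, we have
\[
\sin\theta\cdot\max\{|\mu|,|\mu'|,\kappa\}\le CD(\bx,\bx^*).
\]
\end{lemma}

The third allows us to pass to a net without any continuity of $F$.

\begin{lemma}\label{lem:net}
There is an absolute constant $c_*\in(0,\frac12)$ with the following property. Let $\bx,\bx'$ be unit vectors whose angle has sine at least $1/b$. Fix a perturbation of one of them, of length at most $c_*b^{-10}$. With probability at least $0.95$, this perturbation leaves $S(\bx,\bx')$ unchanged.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Nothing changes if a constant is added to all observations, so we assume $\E y=0$. Some point of $G(\mathcal M)$ lies within $3Lre^{-J/(100k)}$ of $\lambda\bx^*$. By \eqref{eq:m}, this point is nonzero, and its normalization gives $\bx^\circ\in\X\cup(-\X)$ with
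\begin{equation}\label{eq:close}
\|\bx^\circ-\bx^*\|_2\le\frac{6Lr}{|\lambda|}e^{-J/(100k)}\le c_*b^{-10}.
\end{equation}
The sign of $\bx^\circ$ has no effect on $S$. For each $\bx\in\X$ and each block, we claim that each of the following holds with probability at least $0.9$.
\begin{enumerate}
\item[(a)] $S(\bx^\circ,\bx)\le C_p\psi\epsilon$.
\item[(b)] If the angle between $\bx$ and $\bx^*$ has sine at least $1/b$, then $D(\bx,\bx^*)\le CS(\bx,\bx^\circ)+C_p\psi\epsilon$.
\item[(c)] The empirical variance of the $\langle\ba_i,\bx\rangle$ is at least $\frac12$, and the slope of $y_i$ on $\langle\ba_i,\bx\rangle$ is within $C_p\psi\epsilon$ of $\Cov(y,\langle\ba,\bx\rangle)$.
\end{enumerate}
Claim (a) is trivial if $\bx$ is parallel to $\bx^\circ$. Otherwise, let $\bv$ be a unit vector in their span that is orthogonal to $\bx^\circ$. Then $S(\bx^\circ,\bx)=S(\bx^\circ,\bv)$. As $|\langle\bx^*,\bv\rangle|\le c_*b^{-10}$, Lemma~\ref{lem:net} lets us replace this by $S(\bx^*,\bv)$, and we apply Lemma~\ref{lem:dev} with $D(\bx^*,\bv)=0$. Claim (b) follows from the same two lemmas applied to $(\bx,\bx^*)$. For (c), put $U=\langle\ba,\bx\rangle$. Its exponential tails and H\"older's inequality give $\E U^4\le C$ and $\E[y^2U^2]\le C_p\psi^2$. We then apply Chebyshev's inequality to the block averages of $U$, $U^2$, $y$ and $yU$, using $|\E[yU]|\le\psi$ and that $b_0$ is large.

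By Hoeffding's inequality and a union bound, with probability at least
\[
1-3|\X|e^{-J/50}\ge1-3e^{-J/100}=1-e^{-\Omega(\epsilon^2m)},
\]
each of these $3|\X|$ statements holds on at least $0.8J$ blocks. This event does not involve $\tilde\by$, and we work on it from now on.

Let $\xi\in\R^b$ be the restriction of $\tilde\by-\by$ to a block. Since $m\le2bJ$, we have $\|\xi\|_2^2\le10b\tau^2$ on at least $0.8J$ blocks. By the Cauchy--Schwarz inequality, the corruption changes $\hat\nu(Q)$ by at most $2\|\xi\|_2(\hat P(Q)/b)^{1/2}$. As $\omega(q)\sqrt q\le C$, it changes $S$ by at most $C\|\xi\|_2/\sqrt b$. Under (c), it changes the slope by at most $\sqrt2\|\xi\|_2/\sqrt b$. Thus, each of (a)--(c) holds for the corrupted data on at least $0.6J$ blocks, with an extra error $C\tau$. Taking medians and writing $\mathcal E=C_p\psi\epsilon+C\tau$, we obtain for all $\bx\in\X$ that
\begin{equation}\label{eq:three}
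\bar S(\bx^\circ,\bx)\le\mathcal E,\qquad D(\bx,\bx^*)\le C\bar S(\bx,\bx^\circ)+\mathcal E,\qquad|\bar\mu(\bx)-\Cov(y,\langle\ba,\bx\rangle)|\le\mathcal E,
\end{equation}
where the second bound is subject to the angle condition in (b).

The first bound and the definition of $\hat\bs$ give $\bar S(\hat\bs,\bx^\circ)\le\mathcal E$. Write $\hat\bs=\bx^*\cos\theta+\bv\sin\theta$ with $\bv$ a unit vector orthogonal to $\bx^*$ and $\sin\theta\ge0$, and let $\mu'=\Cov(y,\langle\ba,\bv\rangle)$. If $\sin\theta\ge1/b$, the second bound and Lemma~\ref{lem:id} yield
\begin{equation}\label{eq:angle}
\sin\theta\cdot\max\{|\mu|,|\mu'|,\kappa\}\le C\mathcal E.
\end{equation}
If $\sin\theta<1/b$, then \eqref{eq:angle} holds because the maximum is at most $\psi$. Since $\min_\pm\|\hat\bs\pm\bx^*\|_2\le\sqrt2\sin\theta$, this proves \eqref{eq:main2}.

Finally, the third bound in \eqref{eq:three} reads $|\bar\mu(\hat\bs)-\mu\cos\theta-\mu'\sin\theta|\le\mathcal E$. Using $\|\hat\bs\cos\theta-\bx^*\|_2=\sin\theta$, we conclude that
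\[
\|\hat\bx-\mu\bx^*\|_2\le\mathcal E+|\mu'|\sin\theta+|\mu|\sin\theta\le C\mathcal E.\qedhere
\]
\end{proof}

\subsection{Application to Neural Network Generative Models}

Consider a feedforward network with $d$ layers, at most $w$ nodes per layer, weights bounded by $W_{\max}$ in absolute value, and 1-Lipschitz activations. Such a network is $(wW_{\max})^d$-Lipschitz \cite[Lemma~8.5]{Bora}, which gives the following.

\begin{corollary}
If $G$ is such a network with $wW_{\max}\ge2$, then Theorem~\ref{thm:main} holds with \eqref{eq:m} replaced by $m=\Omega\big(\frac{k}{\epsilon^2}\big(d\log(wW_{\max})+\log\frac{r+|\lambda|}{\epsilon|\lambda|}\big)\big)$.
\end{corollary}

Every nonzero output $G(\mathbf z^*)$ is covered, by taking $\lambda=\|G(\mathbf z^*)\|_2$. In contrast, \cite[Corollary~1]{LS} needs a particular $f$-dependent multiple of the signal to lie in $\K$.

\section{Variations and Extensions}\label{sec:ext}

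\subsection{Unknown Mean and Covariance}

\begin{corollary}
Let $\ba$ be log-concave with any mean and covariance $\Sigma$, and normalize $\bx^*$ so that $\|\sqrt\Sigma\bx^*\|_2=1$. If \eqref{eq:m} holds with $L$ multiplied by the spectral norm of $\sqrt\Sigma$, then with probability $1-e^{-\Omega(\epsilon^2m)}$, the same decoder satisfies $\|\sqrt\Sigma(\hat\bx-\mu\bx^*)\|_2\le C_p\psi\epsilon+C\tau$.
\end{corollary}

\begin{proof}
Neither $S$ nor $\bar\mu(\bx)\bx$ changes if the $\ba_i$ are translated or the candidates are rescaled. Hence, the decoder run with the vectors $\Sigma^{-1/2}(\ba_i-\E\ba)$ and the model $\sqrt\Sigma G$ returns $\sqrt\Sigma\hat\bx$. Theorem~\ref{thm:main} applies to this run.
\end{proof}

\subsection{Arbitrary Outliers}

Theorem~\ref{thm:main} remains true if the adversary also replaces up to $J/20=\Theta(\epsilon^2m)$ pairs $(\ba_i,\tilde y_i)$ by arbitrary values, with ties and undefined slopes resolved arbitrarily. Indeed, the count $0.6J$ in the proof becomes $0.55J$, which still gives \eqref{eq:three}.

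\subsection{Sparse Vectors}

The proof uses the prior only through \eqref{eq:close} and the bound $|\X|\le e^{J/100}$. The $k$-sparse unit vectors have a $\delta$-net of size at most $\binom nk(3/\delta)^k$. Taking this net as $\X$ with $\delta=c_*b^{-10}$, we obtain \eqref{eq:main1} and \eqref{eq:main2} for $k$-sparse $\bx^*$ whenever $m=\Omega(\frac{k}{\epsilon^2}\log\frac{n}{k\epsilon})$.

\section{Lower Bounds}\label{sec:lower}

We now show that several features of Theorem~\ref{thm:main} cannot be changed. Throughout this section, $\tau=0$ and $\mu\bx^*\in\K$. The proofs are in Appendix~\ref{app:lower}. In the first two results, $\K$ is the unit disc in the span of $\be_1,\be_2$, so that $k=2$ and $L=r=1$. The first is a concrete instance of the known bias \cite{ALPV,GK}.

\begin{proposition}\label{prop:lasso}
Let $\ba$ be uniform on $[-\sqrt3,\sqrt3]^n$, let $f=\sign$, and let $\bx^*=(2\be_1+\be_2)/\sqrt5$. As $m\to\infty$, the $\K$-Lasso converges almost surely to a point at distance more than $0.09$ from every multiple of $\bx^*$.
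\end{proposition}

The second shows that tail bounds, and even pointwise closeness to the Gaussian density, cannot replace log-concavity. Its proof hides dependence at a fine scale, an idea familiar from the hardness of conditional independence testing \cite{SP}.

\begin{theorem}\label{thm:imp}
Let $\eta\in(0,\frac14]$, and let $\varphi$ be the standard Gaussian density on $\R^n$. For every $m$ and every decoder, there exist an isotropic density between $(1-2\eta)\varphi$ and $(1+2\eta)\varphi$, a deterministic $f:\R\to\{-1,1\}$, and $\bx^*\in\{\be_1,\be_2\}$, such that $\mu=\eta\sqrt{2/\pi}$ and $\|\hat\bx-\mu\bx^*\|_2\ge\mu/\sqrt2$ with probability at least $\frac13$.
\end{theorem}

Lastly, the moment condition and the rate are sharp. The generative model in part (ii) follows the constructions of \cite{LSlower,KKP}.

\begin{proposition}\label{prop:sharp}
(i) No decoder satisfies Theorem~\ref{thm:main} with $p=2$.

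(ii) Let $\epsilon\in(0,\frac12]$, $N=\lfloor Lr/\epsilon\rfloor\ge2^{16}$, and $n\ge kN$. There is an $L$-Lipschitz $G$ with the following property. For every isotropic law of $\ba$, and $y=\epsilon\langle\ba,\bx^*\rangle+\mathcal N(0,1)$, a decoder that achieves $\|\hat\bx-\mu\bx^*\|_2<\epsilon/2$ with probability at least $\frac12$ for each admissible $\bx^*$ requires $m\ge\frac{ck}{\epsilon^2}\log\frac{Lr}{\epsilon}$.
\end{proposition}

\section{Conclusion}

We have shown that roughly $O(\frac{k}{\epsilon^2}\log L)$ samples suffice for robust recovery under a generative prior when both the nonlinearity and the log-concave measurement distribution are unknown. It remains open to attain this guarantee with a practical algorithm, to allow representation error, and to obtain a version that is uniform over signals.

\appendix

\section{Comparison with Earlier Results}\label{app:table}

\begin{center}\small
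\begin{tabular}{|l|l|l|l|l|}\hline
&Prior&Measurements&Unknown nonlinearity&Decay in $m$ (up to logs)\\\hline
\cite{LS}&Generative&Gaussian&Arbitrary, $y$ sub-Gaussian&$m^{-1/2}$\\
\cite{CSNL}&Generative&Gaussian&Piecewise Lipschitz&$m^{-1/2}$, uniform\\
\cite{Wei}&Generative&Known smooth density&Differentiable&$m^{-1/2}$\\
\cite{GK}&Convex&Sub-Gaussian&Arbitrary, $y$ sub-Gaussian&Non-vanishing bias\\
\cite{Dai}&Sparse&E.g., Gaussian mixtures&Monotone, Lipschitz&$m^{-1/3}$\\
Here&Generative&Unknown log-concave&Arbitrary, $p>2$ moments&$m^{-1/2}$\\\hline
\end{tabular}
\end{center}

\section{Omitted Proofs for Theorem \ref{thm:main}}\label{app:proofs}

\subsection{General Auxiliary Results}\label{app:facts}

We take log-concave densities to be upper semicontinuous, and use the following published facts.
\begin{enumerate}
\item[(F1)] Integrating a log-concave function over some of its variables gives a log-concave function \cite{Pre}. In particular, orthogonal projections of $\ba$ are isotropic and log-concave.
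\item[(F2)] An isotropic log-concave $T\in\R$ with density $\pi_1$ satisfies $\pi_1\le1$, $\pi_1(0)\ge\frac18$, and $\PP(|T|>s)\le e^{1-s}$ \cite[Lemmas~5.5 and~5.7]{LV}.
\item[(F3)] There are absolute $c_0,C_0>0$ such that every isotropic log-concave density $\pi$ on $\R^2$ satisfies $\pi\ge c_0$ on $[-c_0,c_0]^2$, and $\pi(z)\le C_0e^{-c_0\|z\|_2}$ everywhere \cite[Theorem~5.14]{LV}, \cite[Theorem~2]{KS}.
\item[(F4)] The family $\Q$ has finite VC dimension. Hence, for any probability measure $P$ and $s\in(0,1)$, its $s$-covering number in the distance $P(Q\triangle Q')$ is at most $(2/s)^C$. Moreover, the empirical measure $\hat P$ of $b$ independent points satisfies $\E\sup_{\Q}|\hat P-P|\le C/\sqrt b$ \cite[Theorems~8.3.18 and~8.3.23]{Ver}.
\end{enumerate}
A log-concave function on $\R$ is unimodal, so its total variation on an interval is at most twice its supremum there.

For $T$ as in (F2), with distribution function $\Phi$, and for $t$ in the interior of its support, define
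\[
q(t)=\min\{\Phi(t),1-\Phi(t)\},\qquad\Lambda(t)=\log\frac e{q(t)},\qquad\ell(t)=\frac{q(t)}{\pi_1(t)}.
\]

\begin{lemma}\label{lem:1d}
We have $|t|\le\Lambda(t)$ and $\ell(t)\le8$. If $|\Phi(t')-\Phi(t)|\le q(t)/2$, then $\pi_1(t')/\pi_1(t)$ and $q(t')/q(t)$ lie in $[\frac12,\frac32]$. This condition holds whenever $|t'-t|\le\ell(t)/3$.
\end{lemma}

\begin{proof}
The first claim follows from $q(t)\le e^{1-|t|}$. The function $I=\pi_1\circ\Phi^{-1}$ is positive and concave on $(0,1)$, because its derivative is $(\log\pi_1)'\circ\Phi^{-1}$ (see \cite{Bob}). It takes a value of at least $\frac18$, so $I(s)\ge\frac18\min\{s,1-s\}$, which gives $\ell\le8$. For $s=\Phi(t)$ and $|h|\le q(t)/2$, concavity and positivity give $I(s\pm h)\ge I(s)/2$, and then $I(s+h)\le2I(s)-I(s-h)\le\frac32I(s)$. The bound for $q$ is immediate. By the density bound just shown, $\Phi$ needs a distance of at least $\ell(t)/3$ from $t$ to change by $q(t)/2$.
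\end{proof}

\subsection{Proof of Lemma \ref{lem:dev} (Accuracy of the Statistic)}

Assume $\E y=0$, and let $\alpha=\frac12-\frac1p>0$. For $s\in[1/b,1]$, let $\Q_s=\{Q\in\Q:P(Q)\le s\}$. The main task is to show that
\begin{equation}\label{eq:loc}
\E\sup_{Q\in\Q_s}|\hat\nu(Q)-\nu(Q)|\le\frac{C_p\psi s^{\alpha/4}}{\sqrt b}.
\end{equation}

\textbf{Step 1: A Rademacher bound.} Let $z_1,\dots,z_b$ be independent with law $P$, and let $\hat P$ be their empirical measure. Let $\gamma_1,\dots,\gamma_b$ be random variables, with any dependence on the $z_i$, such that $\Gamma=(\frac1b\sum_i|\gamma_i|^p)^{1/p}$ satisfies $\E\Gamma^2\le\psi^2$. For random signs $\varepsilon_i$ independent of each other and of everything else, we claim that
\begin{equation}\label{eq:rad}
\E\sup_{Q\in\Q_s}\Big|\frac1b\sum_i\varepsilon_i\gamma_i\one_Q(z_i)\Big|\le\frac{C_p\psi s^{\alpha/4}}{\sqrt b}.
\end{equation}
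Condition on the $z_i$ and $\gamma_i$, and put $\hat s=\sup_{\Q_s}\hat P(Q)$. H\"older's inequality gives
\[
\Big(\frac1b\sum_i\gamma_i^2\one_{Q\triangle Q'}(z_i)\Big)^{1/2}\le\Gamma\,\hat P(Q\triangle Q')^\alpha.
\]
The empty set belongs to $\Q_s$. By (F4) and Dudley's entropy integral \cite[Theorem~8.1.3]{Ver}, the conditional expectation is therefore at most
\[
\frac{C_p\Gamma}{\sqrt b}\int_0^{\hat s^\alpha}\sqrt{\log(2/u)}\,du\le\frac{C_p\Gamma\hat s^{\alpha/2}}{\sqrt b}.
\]
By (F4) and $s\ge1/b$, we have $\E\hat s\le s+C/\sqrt b\le C\sqrt s$. The Cauchy--Schwarz and Jensen inequalities give $\E[\Gamma\hat s^{\alpha/2}]\le\psi(\E\hat s)^{\alpha/2}$, and \eqref{eq:rad} follows.

\textbf{Step 2: Decomposition.} Write $Z_i=(U_i,W_i)$. Let $\pi$ and $\pi_1$ be the densities of $Z$ and $U$, and define
\[
g_Q(u)=\int\one_Q(u,w)\pi(u,w)\,dw,\qquad\rho_Q(u)=\frac{g_Q(u)}{\pi_1(u)}=\PP(Z\in Q\mid U=u).
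\]
Then $\nu(Q)=\E[y(\one_Q(Z)-\rho_Q(U))]$, and
\begin{align*}
\hat\nu(Q)-\nu(Q)={}&\Big[\frac1b\sum_iy_i\big(\one_Q(Z_i)-\rho_Q(U_i)\big)-\nu(Q)\Big]\\
&-\frac1b\sum_iy_{i'}\big(\one_Q(Z_i)-\rho_Q(U_i)\big)+\frac1b\sum_iy_i\big(\rho_Q(U_i)-\rho_Q(U_{i'})\big).
\end{align*}
Given the data, draw $\tilde Z_1,\dots,\tilde Z_b$ independently, with $\tilde Z_i$ following the law of $Z$ given $U=U_i$. Unconditionally, these points are independent with law $P$. By Jensen's inequality, replacing $\rho_Q(U_i)$ by $\one_Q(\tilde Z_i)$ in either of the first two terms can only increase its expected absolute supremum. We make this replacement, and bound the three terms in turn.
\begin{enumerate}
\item The first term is now a centered average of i.i.d.\ variables. Symmetrization bounds it by two expressions of the form \eqref{eq:rad}, with $\gamma_i=y_i$, and with $z_i=Z_i$ or $z_i=\tilde Z_i$.

\item For the second term, let $\mathcal O$ be the set of $i$ for which $U_i$ has odd rank. Condition on all the $U_i$, and on $(W_j,y_j)$ for $j\notin\mathcal O$. This fixes $y_{i'}$ for $i\in\mathcal O$. The points $Z_i,\tilde Z_i$ with $i\in\mathcal O$ are conditionally independent, and $Z_i$ and $\tilde Z_i$ have the same conditional law. Hence, multiplying the summands $y_{i'}(\one_Q(Z_i)-\one_Q(\tilde Z_i))$, $i\in\mathcal O$, by independent signs does not change the law of the process. We then apply \eqref{eq:rad} twice with $\gamma_i=y_{i'}\one\{i\in\mathcal O\}$. The even ranks are handled identically.

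\item The pairs span disjoint intervals. The third term is thus at most $\frac2b\max_i|y_i|$ times the variation of $\rho_Q$ on $[\min_iU_i,\max_iU_i]$. Since $Q$ is convex, $g_Q$ is log-concave by (F1), and $0\le g_Q\le\pi_1$. Consider an interval on one side of the median where $q\in[2^{-j-1},2^{-j}]$, with $j\ge1$. There, $\pi_1$ varies by a factor of at most three by Lemma~\ref{lem:1d}. As $g_Q$ and $\pi_1$ are unimodal, their ratio has variation at most $C$ on this interval. The total variation is therefore at most $C\max_i\Lambda(U_i)$, simultaneously for all $Q$.

Since $q(U_i)$ is uniform on $[0,\frac12]$, we have $\E\max_i\Lambda(U_i)^2\le C\log^2(eb)$. Also, $\E\max_iy_i^2\le b^{2/p}\psi^2$. The expected supremum is thus at most $C\psi b^{-1/2-\alpha}\log(eb)\le C_p\psi s^{\alpha/4}/\sqrt b$.
\end{enumerate}
This proves \eqref{eq:loc}.

\textbf{Step 3: The weights.} Put $s_Q=\max\{P(Q),1/b\}$ and $\hat s_Q=\max\{\hat P(Q),1/b\}$. Summing \eqref{eq:loc} over $s=2^{-j}\ge1/b$ gives
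\[
\E\sup_{Q\in\Q}\omega(s_Q)|\hat\nu(Q)-\nu(Q)|\le\frac{C_p\psi}{\sqrt b}\sum_{j\ge0}(j+2)^72^{-j\alpha/4}\le\frac{C_p\psi}{\sqrt b}.
\]
By Markov's inequality and (F4), with probability at least $0.95$, this supremum is at most $C_p\psi/\sqrt b$ and $\sup_\Q|\hat P-P|\le C/\sqrt b$. The latter bound implies $s_Q\le C\sqrt{\hat s_Q}$ and $\hat s_Q\le C\sqrt{s_Q}$, so that $\omega(s_Q)=\Theta(\omega(\hat s_Q))$ for every $Q$.

Since $S=\sup_Q\omega(\hat s_Q)|\hat\nu(Q)|$, the first inequality of the lemma follows. So does the second, for the part of the supremum in \eqref{eq:D} with $P(Q)\ge1/b$. For $0<P(Q)<1/b$, H\"older's inequality gives $\omega(P(Q))|\nu(Q)|\le2\psi\,\omega(P(Q))P(Q)^{1/2+\alpha}\le C_p\psi/\sqrt b$. \qed

\subsection{Proof of Lemma \ref{lem:id} (Power of the Statistic)}

Let $\pi(t,w)$ be the isotropic log-concave density of $(T,W)=(\langle\ba,\bx^*\rangle,\langle\ba,\bv\rangle)$, and let $\pi_1,q,\Lambda,\ell$ refer to $T$. Put $h(u)=\E[y\mid\langle\ba,\bx\rangle=u]$ and $D=D(\bx,\bx^*)$. In the coordinates $(t,w)$, the signed measure in \eqref{eq:D} is
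\[
d\nu=\big(F(t)-h(t\cos\theta+w\sin\theta)\big)\,\pi(t,w)\,dt\,dw.
\]
As $\Q$ is affine invariant, every rectangle $Q$ of positive probability satisfies $|\nu(Q)|\le D/\omega(P(Q))$, where $P$ now has density $\pi$. All rectangles below are axis-parallel. We first find rectangles on which $\pi$ is nearly constant, then eliminate $h$ on each of them, and finally sum over the rectangles.

\textbf{Step 1: Rectangles.} Fix $t_0$ in the interior of the support of $T$. In Steps 1 and 2, $q,\Lambda,\ell$ are evaluated at $t_0$. Let $M=\max_w\pi(t_0,w)$, and let $0<d\le c_1\ell/\Lambda^2$, where $c_1=\min\{\frac16,\frac{c_0}{48}\}$. We claim that there is a rectangle $R=[t_0-2d,t_0+2d]\times[w_0-2d',w_0+2d']$ with
\begin{equation}\label{eq:rect}
d'\ge d,\qquad Md'\ge c\,\pi_1(t_0),\qquad cM\le\pi\le CM\text{ on }R,\qquad P(R)\le q.
\end{equation}

Let $I=\{w:\pi(t_0,w)\ge M/e\}$, a compact interval of length $|I|$. By log-concavity, $\{w:\pi(t_0,w)\ge Me^{-s}\}$ has length at most $\max\{1,s\}|I|$. Integrating against $Me^{-s}ds$ gives $\pi_1(t_0)\le2M|I|$.

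Let $t_1=t_0+\ell/3$ if $t_0\ge0$, and $t_1=t_0-\ell/3$ otherwise. By Lemma~\ref{lem:1d} and (F3),
\[
\frac q{16}\le\pi_1(t_1)\le\max_w\sqrt{\pi(t_1,w)}\int\sqrt{\pi(t_1,w)}\,dw\le C\max_w\sqrt{\pi(t_1,w)}.
\]
Hence, $\pi(z_1)\ge cq^2$ at some point $z_1=(t_1,w_1)$. Put $\beta=\ell/(3|t_1|)$. Since $\ell/3\le|t_1|\le4\Lambda$, we have $\ell/(12\Lambda)\le\beta\le1$. The center of the square $R_1=(1-\beta)z_1+\beta[-c_0,c_0]^2$ has first coordinate $t_0$. By (F3) and log-concavity, $\pi\ge cq^2$ on $R_1$.

Now set $\zeta=2d/(\beta c_0)\le1/(2\Lambda)$, and take the Minkowski combination
\[
R=(1-\zeta)(\{t_0\}\times I)+\zeta R_1.
\]
This is a rectangle of the stated form, with $2d'=2d+(1-\zeta)|I|/2$. Thus $d'\ge\max\{d,|I|/8\}$, which gives the first two claims in \eqref{eq:rect}. On $R$, we have $\pi\ge(M/e)^{1-\zeta}(cq^2)^\zeta\ge cM$, because $M\le C_0$ and $q^{1/\Lambda}\ge1/e$. If $z_0$ is the center of $R$ and $z\in R$, then $\pi(z)\pi(2z_0-z)\le\pi(z_0)^2\le M^2$, so $\pi(z)\le CM$. Finally, $2d\le\ell/3$, so Lemma~\ref{lem:1d} gives $P(R)\le6d\,\pi_1(t_0)\le q$.

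\textbf{Step 2: A local inequality.} Let $\phi$ be a Lipschitz function vanishing outside $[t_0-d,t_0+d]$, and suppose that a version of $\phi'$ has total variation at most $\mathsf V$ on $\R$. We claim that
\begin{equation}\label{eq:local}
\sin\theta\,\Big|\int F\phi'\Big|\le\frac{C\,\mathsf V D}{\Lambda^7\pi_1(t_0)}.
\end{equation}
Fix a smooth function $\sigma$, supported in $[-1,1]$, with integral one. Define
\[
\Psi(t,w)=\frac{\phi(t)}{d'}\,\sigma\Big(\frac{w-w_0}{d'}\Big),\qquad\Xi=\sin\theta\,\partial_t\Psi-\cos\theta\,\partial_w\Psi.
\]
Both vanish outside $R'=[t_0-d,t_0+d]\times[w_0-d',w_0+d']$. The function $\Xi$ is the derivative of $\Psi$ along the lines on which $t\cos\theta+w\sin\theta$ is constant, so it integrates to zero on each such line. Both $F(t)$ and $h(t\cos\theta+w\sin\theta)$ are Lebesgue integrable on $R'$, since $\pi\ge cM$ there. By Fubini's theorem, $h$ drops out and
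\begin{equation}\label{eq:ident}
\int_{R'}\frac\Xi\pi\,d\nu=\iint F(t)\,\Xi(t,w)\,dt\,dw=\sin\theta\int F\phi'.
\end{equation}

Say that a function on $R'$ has \emph{cost} at most $A$ if it equals, almost everywhere, a mixture of indicators of subrectangles of $R'$ under a signed measure of total variation at most $A$. By $P(R)\le q$, the $\nu$-integral of such a function is at most $AD/\Lambda^7$ in absolute value. Cost is subadditive. It is also submultiplicative, because rectangles intersect in rectangles. A function of one coordinate has cost at most its supremum norm plus its variation.

We have $|\phi'|\le\mathsf V$, so the supremum norm and the variation of $\phi$ are at most $2d\mathsf V$. Since $d\le d'$, it follows that $\Xi$ has cost at most $C\mathsf V/d'$.

Next, write $M/\pi=e^V$ on $R$, where $V$ is convex and $|V|\le C$ by \eqref{eq:rect}. Rescale the coordinates so that $R=[-2,2]^2$ and $R'=[-1,1]^2$, which does not affect costs. On $R'$, the function $V$ is a uniform limit of its mollifications $\tilde V$. These are smooth, convex, and bounded by $C$ on $[-\frac32,\frac32]^2$, so $\|\nabla\tilde V\|_2\le C$ on $R'$. Convexity gives $|\partial_1\partial_2\tilde V|\le\frac12\Delta\tilde V$, and the divergence theorem gives $\int_{R'}\Delta\tilde V\le C$. Hence, $E=e^{\tilde V}$ and its gradient are bounded by $C$ on $R'$, and $\int_{R'}|\partial_1\partial_2E|\le C$. The formula
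\[
E(s_1,s_2)=E(s_1,-1)+E(-1,s_2)-E(-1,-1)+\int_{-1}^{s_1}\!\int_{-1}^{s_2}\partial_1\partial_2E
\]
shows that $E$ has cost at most $C$. Therefore $|\int\Xi e^{\tilde V}d\nu|\le C\mathsf VD/(d'\Lambda^7)$. Letting $\tilde V\to V$, dividing by $M$, and using \eqref{eq:ident} and $Md'\ge c\,\pi_1(t_0)$, we obtain \eqref{eq:local}.

\textbf{Step 3: Summation.} Let $g=g_+-g_-$ satisfy $\int g=0$, where $g_\pm$ are log-concave, vanish outside the support of $T$, and satisfy $g_\pm\le C\Lambda\pi_1$ in its interior. We claim that
\begin{equation}\label{eq:global}
\sin\theta\,\Big|\int Fg\Big|\le CD.
\end{equation}
Put $H(t)=\int_{-\infty}^tg=-\int_t^\infty g$. Using the tail of smaller probability, we get
\[
|H(t)|\le C\int_0^{q(t)}\log(e/s)\,ds\le Cq(t)\Lambda(t).
\]

For each $i\ge1$ and each side of the median, divide the interval on which $q\in[2^{-i-1},2^{-i}]$ into $Ni^2$ pieces of equal probability, where $N$ is a large integer. Let $(t_j)_{j\in\mathbb Z}$ be the endpoints in increasing order. At most $2Ni^2$ of them satisfy $q(t_j)\in(2^{-i-1},2^{-i}]$, and these have $\Lambda(t_j)=\Theta(i)$. The two pieces adjacent to $t_j$ have probability $\Theta(q(t_j)/(N\Lambda(t_j)^2))$. By Lemma~\ref{lem:1d}, their lengths are $\Theta(\ell(t_j)/(N\Lambda(t_j)^2))$. We fix $N$ to be an absolute constant for which these lengths are at most $c_1\ell(t_j)/\Lambda(t_j)^2$.

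Let $\chi_j$ be the piecewise linear hat function supported on $[t_{j-1},t_{j+1}]$ with $\chi_j(t_j)=1$, and let $\phi_j=\chi_jH$. Evaluate $q,\Lambda,\ell,\pi_1$ at $t_j$. On $[t_{j-1},t_{j+1}]$, both the supremum norm and the variation are
\[
O(\Lambda\pi_1)\text{ for }g,\qquad O(q\Lambda)\text{ for }H,\qquad O(\Lambda^2/\ell)\text{ for }\chi_j'.
\]
Here we used Lemma~\ref{lem:1d}, the unimodality of $g_\pm$, and $H'=g$. Since $q/\ell=\pi_1$, the function $\phi_j'=\chi_j'H+\chi_jg$ has total variation $O(\Lambda^3\pi_1)$ on $\R$. Thus, \eqref{eq:local} gives $\sin\theta\,|\int F\phi_j'|\le CD\,\Lambda(t_j)^{-4}$.

Almost everywhere, $\sum_j\phi_j'=g$ and $\sum_j|\phi_j'(t)|\le C\Lambda(t)^3\pi_1(t)$. Moreover, $\E[|F(T)|\Lambda(T)^3]<\infty$ by the Cauchy--Schwarz inequality. We may therefore sum over $j$, which yields
\[
\sin\theta\,\Big|\int Fg\Big|\le CD\sum_{i\ge1}i^2\cdot i^{-4}\le CD.
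\]

\textbf{Step 4: Three choices of $g$.} Write $s_\pm=\max\{\pm s,0\}$, and note that $s\mapsto s_\pm$ is log-concave.
\begin{enumerate}
\item The choice $g_\pm(t)=t_\pm\pi_1(t)$ is admissible since $|t|\le\Lambda(t)$. It gives $\int Fg=\mu$.
\item The choice $g_\pm(t)=\int w_\pm\pi(t,w)\,dw$ is log-concave by (F1). Splitting the integral at $|w|=2\Lambda(t)/c_0$ and using (F3) gives $g_\pm\le C\Lambda\pi_1+Cq\le C\Lambda\pi_1$. Here $\int g=\E W=0$ and $\int Fg=\mu'$.
\item The choice $g_+(t)=\one\{t>s\}\pi_1(t)$ and $g_-=\PP(T>s)\pi_1$ gives $\int Fg=\Cov(y,\one\{T>s\})$.
\end{enumerate}
Applying \eqref{eq:global} in each case, and taking the supremum over $s$ in the last, proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:net} (Passing to a Net)}

Suppose that no three of the $Z_i$ are collinear. A nonempty proper subset of them is then cut out by a half-plane exactly when it consists of all points strictly on one side of a line through two of the points, together with a subset of those two. Hence, the index sets cut out by $\Q$ are determined by the orientations of all triples. For given observations, $S$ is thus determined by these orientations and by the order of the first coordinates. It suffices to show that neither changes. Let $\delta=c_*b^{-10}$.

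By (F2), $\langle\ba_1-\ba_2,\bx\rangle$ has density at most one. The perturbation changes this variable by at most $\sqrt2\delta$ in mean absolute value. Comparing both quantities with $\sqrt\delta$, we see that its sign changes with probability at most $4\sqrt\delta$.

The orientation of $(Z_1,Z_2,Z_3)$ is the sign of
\[
\Upsilon=\langle\ba_2-\ba_1,\bx\rangle\langle\ba_3-\ba_1,\bx'\rangle-\langle\ba_3-\ba_1,\bx\rangle\langle\ba_2-\ba_1,\bx'\rangle.
\]
Project $\ba_1,\ba_2,\ba_3$ onto the span of $\bx,\bx'$. Then $|\Upsilon|$ is the product of the sine of the angle between $\bx$ and $\bx'$, the distance between the first two projections, and the distance from the third projection to the line through the first two. By (F2) and independence, each distance is at most $s$ with probability at most $2s$. Thus $\PP(|\Upsilon|\le s^2/b)\le4s$. By the Cauchy--Schwarz inequality, the perturbation changes $\Upsilon$ by at most $4\delta$ in mean absolute value. The sign therefore changes with probability at most $4s+4\delta b/s^2$, which equals $8c_*^{1/3}b^{-3}$ for $s=(\delta b)^{1/3}$. A union bound over all pairs and triples completes the proof when $c_*$ is small enough. \qed

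\section{Omitted Proofs from Section \ref{sec:lower} (Lower Bounds)}\label{app:lower}

\subsection{Proof of Proposition \ref{prop:lasso}}

Write $(a_1,a_2)=\sqrt3(U,V)$ with $U,V$ uniform on $[-1,1]$, so that $y=\sign(2U+V)$. Direct integration gives $\E[y\mid V]=V/2$ and $\E[yU\mid V]=\frac12-\frac{V^2}8$. Hence $\E[y(a_1,a_2)]=\frac{\sqrt3}{24}(11,4)$. By the law of large numbers, least squares in the first two coordinates converges to this point. The point lies in the open unit disc, so the $\K$-Lasso has the same limit. Its distance from the line through $\bx^*$ is $\frac{\sqrt3}{8\sqrt5}>0.09$. \qed

\subsection{Proof of Theorem \ref{thm:imp}}

Let $\varphi_1$ be the standard normal density on $\R$. Divide $(0,\infty)$ into $N$ intervals of equal $\varphi_1$-measure. Identify each interval with a circle of length one, using the normalized measure $t\varphi_1(t)\,dt$. On each circle independently, choose a uniformly random arc of length $\frac{1+\eta}2$. Set $f=1$ on the arcs and $f=-1$ elsewhere, and extend $f$ to negative arguments as an odd function. Then
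\begin{equation}\label{eq:arc}
\PP(f(t)=y)=\frac{1+\eta y\sign(t)}2\qquad\text{for }t\ne0,\ y=\pm1.
\end{equation}
Given $f$, let $\bx^*=\be_1$, and let $\ba$ have density
\[
\varphi(\ba)\Big(1+\frac{\eta f(a_1)\sign(a_2)}{1+\eta f(|a_1|)}\Big).
\]
This lies between $(1-2\eta)\varphi$ and $(1+2\eta)\varphi$. It is even, so $\E\ba=0$. The perturbation is odd in $a_2$, so $a_1$ is standard normal and $\E a_2^2=1$. The remaining coordinates are independent standard normal variables. By the choice of arc lengths, every realization of $f$ satisfies $\mu=\eta\sqrt{2/\pi}$ and
\[
\E[a_1a_2]=\frac{2\eta}\pi\Big(\frac{(1+\eta)/2}{1+\eta}-\frac{(1-\eta)/2}{1-\eta}\Big)=0.
\]
Thus $\ba$ is isotropic.

Given $f$, the joint density of $(\ba,y)$ is
\[
\one\{f(a_1)=y\}\,\varphi(\ba)\,\frac{1+\eta y(\sign a_1+\sign a_2)}{1+\eta y\sign a_1}.
\]
Let $P_1$ be the law of $m$ samples, averaged over $f$. Let $P_0$ be the law of $m$ independent samples from the density $\frac12\varphi(\ba)(1+\eta y(\sign a_1+\sign a_2))$. By \eqref{eq:arc} and the independence of the arcs, the densities of $P_1$ and $P_0$ agree wherever the values $|a_{i1}|$ lie in distinct intervals. Their total variation distance is therefore at most $m^2/(2N)$.

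Exchanging the first two coordinates gives a mixture $P_2$ with $\bx^*=\be_2$, and leaves $P_0$ unchanged. For $N\ge3m^2$, the distance between $P_1$ and $P_2$ is thus at most $\frac13$. Since $\|\mu\be_1-\mu\be_2\|_2=\sqrt2\mu$, any decoder has error at least $\mu/\sqrt2$ with probability at least $\frac13$ under one of the mixtures, and hence under one of its components. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

(i) Let the $a_j+1$ be independent standard exponential variables, let $\bx^*\in\{\be_1,\dots,\be_n\}$, and let $f(t)=\sqrt n\,\one\{t+1>\log n\}$. Then $\operatorname{Var}(y)\le1$ and $\mu=(\log n)/\sqrt n$. Take $k=1$, and let $G$ trace a path through $\mu\be_1,\dots,\mu\be_n$, so that $Lr=n\mu$ suffices. If Theorem~\ref{thm:main} held with $p=2$, then choosing $\epsilon=c\mu$ would identify $\bx^*$ with probability $1-o(1)$ from $m=O(\mu^{-2}\log n)=O(n/\log n)$ samples. However, $\by=\mathbf 0$ with probability at least $1-m/n$, and the output on $(\bA,\mathbf 0)$ can be correct for only one choice of $\bx^*$. The average success probability is therefore at most $(m+1)/n=o(1)$, a contradiction.

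(ii) Divide $kN$ of the coordinates into $k$ groups of size $N$. Let the $j$-th group of $G(\mathbf z)$ depend only on $z_j$. As $z_j$ crosses $[-r/\sqrt k,r/\sqrt k]$, this group follows a polygonal path through the $N$ standard basis vectors scaled by $\epsilon/\sqrt k$, and it is constant on either side. The path has length at most $\sqrt2\epsilon N/\sqrt k\le2Lr/\sqrt k$, so $G$ is $L$-Lipschitz.

The range of $G$ contains $N^k$ points of norm $\epsilon=\mu$, indexed by the words in $\{1,\dots,N\}^k$. A Hamming ball of radius $k/2$ contains at most $2^kN^{k/2}$ words. A greedy selection therefore gives at least $N^{k/4}$ points at pairwise Euclidean distance at least $\epsilon$. For each of them, the Kullback--Leibler divergence of the data from the model $y\sim\mathcal N(0,1)$ independent of $\ba$ is $m\epsilon^2/2$. Fano's inequality gives $\frac{m\epsilon^2}2+\log2\ge\frac k8\log N$. Since $N\ge2^{16}$, this implies $m\ge\frac{k}{8\epsilon^2}\log N$. \qed

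\end{document}
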